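# Optimal tensor ranks for the solution of the log-normal diffusion problem

Claude

*Autonomous unpublished manuscript*

In this article we study how many elementary tensors are needed to approximate the solution of a stationary diffusion equation with log-normal conductivity and deterministic source. Suppose that $n$ Gaussian variables approximate the log-conductivity with expected maximum error $O(n^{-r})$. We show that sums of $R$ log-normal random variables with deterministic spatial coefficients then approximate the solution with root mean square $H^1$ error $O(R^{-r'})$ for every $r'<r$. Such a sum has canonical rank at most $R$ in every orthonormal system of Gaussian variables, so the bound is independent of the number of variables, the polynomial degrees and the mesh. Every Gaussian field with $C^s$ paths on a $d$-dimensional cube, $s>0$, admits $r=s/d$. For Matérn fields and any nonzero source this exponent is optimal in the canonical, tensor train and hierarchical formats that separate off the spatial variable. For a centred log-conductivity with Gaussian covariance on an interval and a constant source, the canonical rank needed for accuracy $e^{-L}$ in the Karhunen–Loève variables is $\exp(\Theta(\sqrt{L/\log L}))$.

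**Keywords:** canonical tensor rank, log-normal random fields, stochastic Galerkin method, exponential sums, lower bounds

**AMS Subject Classifications:** 65N30, 35R60, 15A69, 41A63

## 1 Introduction

We consider stationary diffusion in a random medium. Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, let $V=H_0^1(D)$ with norm $\|v\|_V=\|\nabla v\|_{L^2(D)}$, and let $f\in V'$. The random field $u$ is the weak solution of

$$-\operatorname{div}(\kappa(\omega,x)\nabla u(\omega,x))=f(x)\ \text{ in }D,\qquad u(\omega,x)=0\ \text{ on }\partial D, \tag{1}$$

for almost every $\omega$ in a probability space $\Omega$. The following assumption holds throughout.

**Assumption 1.** *We have $\kappa=\exp\gamma$ and $\gamma=m_\gamma+b$, where $m_\gamma\in L^\infty(D)$ and $b$ is a centred Gaussian random element of a separable subspace of $L^\infty(D)$.*

Let $\mathcal H\subset L^2(\Omega)$ be the closed span of the continuous linear functionals of $b$, and let $\theta_1,\theta_2,\dots$ be an orthonormal basis of $\mathcal H$. The usual choice comes from the Karhunen–Loève expansion $b=\sum_k\sqrt{\lambda_k}\,\gamma_k\theta_k$. We write $H_\alpha$ for the normalised multivariate Hermite polynomials. The stochastic Galerkin method works in a space $S_{\boldsymbol p}\otimes V_N$, where $V_N\subset V$ has dimension $N$ and $S_{\boldsymbol p}$ is spanned by the $H_\alpha(\theta_1,\dots,\theta_K)$ with $\alpha_k\le p_k$. Its elements are tensors with $N\prod_{k\le K}(p_k+1)$ entries.

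Espig, Hackbusch, Litvinenko, Matthies and Wähnert [10] used the fact that, for fixed $x$, the Hermite coefficients of $\kappa(\cdot,x)$ form an elementary tensor. A quadrature rule on $D$ then approximates the Galerkin matrix in the canonical format, with an error bound for its coefficient tensor that is independent of $K$ and $\boldsymbol p$. To profit from such a matrix, a solver also needs the *solution* to have small ranks. This is observed in computations [7, 8]. Rank estimates for solutions have mainly been developed for coefficients that depend affinely on bounded parameters [1, 2, 5].

In the log-normal case the closest results concern sparse Hermite expansions, whose number of terms bounds the canonical rank. Let $b=\sum_jY_j\psi_j$ with independent standard normal $Y_j$. Bachmayr, Cohen, DeVore and Migliorati [3] obtain the $n$-term rate $n^{-1/q}$ if there are weights $\rho_j>0$ with

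$$\sup_{x\in D}\sum_j\rho_j|\psi_j(x)|<\infty,\qquad \sum_j\rho_j^{-q}<\infty. \tag{2}$$

For a trigonometric expansion with Matérn decay of smoothness $s$, this gives the exponents below $s/d-1/2$. It gives nothing for $s\le d/2$, a range which contains the exponential covariance in every dimension. For Matérn fields, specially constructed wavelet variables give all exponents below $s/d$ [4]. That construction relies on stationarity and on the form of the spectral density. The recent Hermite estimates of [16] require holomorphy on a Hilbert space of inputs. Li and Zhang [15] show that holomorphic maps preserve the decay exponent of the Kolmogorov widths of compact sets, which concerns the separation of $x$ from the parameters.

Our hypothesis involves neither eigenfunctions nor a particular expansion. It is stated in terms of the Gaussian approximation numbers, see e.g. [13],

$$\ell_n(b)=\inf\Big\{\mathbb E\Big\|b-\sum_{j=1}^ng_j\varphi_j\Big\|_\infty:\ g_j\in\mathcal H,\ \varphi_j\in L^\infty(D)\Big\}.$$

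**Assumption 2.** *There are $r>0$ and $C<\infty$ with $\ell_n(b)\le Cn^{-r}$ for all $n\ge1$.*

**Remark 1.1.** Suppose that $b$ is the restriction of a Gaussian field with $C^s$ paths on a closed cube, $s>0$. Linear piecewise polynomial approximation with $n$ coefficients has error at most $Cn^{-s/d}\|b\|_{C^s}$, and this norm is integrable by Fernique's theorem. Conditioning on $b|_D$ moves the coefficients into $\mathcal H$ without increasing the expected error. So Assumption 2 holds with $r=s/d$. By Kolmogorov's continuity theorem, every $r<s/d$ is admissible if the covariance function is of class $C^{2s}$ on the cube, or is a Matérn function of smoothness $s$.

The aim of this article is to prove that the solution inherits the exponent $r$. Under Assumption 2 we find, for each $r'<r$ and each $R$, variables $g_i\in\mathcal H$ and functions $v_i\in V$ such that

$$\Big\|u-\sum_{i=1}^Rv_i\,e^{g_i}\Big\|_{L^2(\Omega;V)}\le C\|f\|_{V'}R^{-r'}. \tag{3}$$

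The stochastic factors are elementary tensors of the same kind as those used for the matrix in [10]. The main tool is an expansion in Hermite polynomials multiplied by plane waves. It needs only that $\sum_j\rho_jY_j\psi_j$ has a finite expected maximum norm, in place of the first condition in (2).

Section 2 fixes the notions of rank and records two properties of exponential sums. Section 3 proves the expansion and the main theorem, and derives a Galerkin method with an explicit matrix. Section 4 asks how conservative the ranks are. Subsection 4.1 shows that the exponent is optimal for Matérn fields, also in the tensor train and hierarchical formats. Subsection 4.2 finds the order of the logarithm of the canonical rank for the Gaussian covariance on an interval.

We use the following standard facts about a centred Gaussian element $X$ of a separable Banach space [14, Chapters 3 and 4]. For $1\le q<\infty$ one has $(\mathbb E\|X\|^q)^{1/q}\le C_q\mathbb E\|X\|$, and $\mathbb Ee^{q\|X\|}$ is bounded in terms of $q$ and $\mathbb E\|X\|$. Moreover, $\mathbb E\|\sum_ja_jY_j\psi_j\|$ is nondecreasing in each $|a_j|$ (contraction principle). The letters $c,C$ denote positive constants that may change from line to line.

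## 2 Tensor formats

### 2.1 Ranks of a random field

**Definition 2.1** (Canonical rank)**.** *A function in $L^2(\Omega;V)$ has canonical rank at most $R$ in the variables $\theta$ if, for some $K$, it has the form*

$$\sum_{i=1}^Rv_i\prod_{k=1}^K\phi_{ik}(\theta_k),\qquad v_i\in V,\quad \phi_{ik}(\theta_k)\in L^2(\Omega).$$

*Let $e_R(u)$ be the distance in $L^2(\Omega;V)$ from $u$ to these functions, and let $R(\varepsilon)=\min\{R:e_R(u)\le\varepsilon\}$.*

On $S_{\boldsymbol p}\otimes V_N$ this is the real canonical rank of the coefficient tensor. In an orthonormal basis of $V_N$, the distance is measured in the Frobenius norm.

The tensor train and hierarchical ranks are ranks of matricisations, so they never exceed the canonical rank [11]. We use these formats with the spatial mode at one end of the train or at a leaf of the tree. A function whose ranks are at most $R$ in any of the three formats then takes values in a subspace of $V$ of dimension at most $R$.

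### 2.2 Exponential sums

**Lemma 2.2.** *Let $u_R=\sum_{i\le R}v_ie^{g_i}$ with $g_i\in\mathcal H$ and $v_i\in V$. For every orthonormal basis $\theta$ of $\mathcal H$, the orthogonal projection of $u_R$ onto any space $S_{\boldsymbol p}\otimes V_N$ has canonical rank at most $R$. In particular, $e_R(u)\le\|u-u_R\|_{L^2(\Omega;V)}$.*

*Proof.* For $g=\sum_kc_k\theta_k$, the generating function of the Hermite polynomials gives

$$\mathbb E[e^gH_\alpha(\theta)]=e^{\mathbb Eg^2/2}\prod_k\frac{c_k^{\alpha_k}}{\sqrt{\alpha_k!}}.$$

So each term is projected to an elementary tensor. The last claim follows by letting the spaces increase. ∎

The next lemma is the difference quotient argument known from separated representations [6] and from network approximation [17]. A set $\Lambda$ of multi-indices is *downward closed* if $\mu\le\nu\in\Lambda$ implies $\mu\in\Lambda$.

**Lemma 2.3.** *Let $X=(X_1,\dots,X_M)\in\mathcal H^M$, let $\Lambda\subset\mathbb N_0^M$ be finite and downward closed, and let $\varepsilon>0$, $1\le q<\infty$. There are $\#\Lambda$ variables $g_i\in\mathcal H$ such that every polynomial $P=\sum_{\nu\in\Lambda}u_\nu X^\nu$ with $u_\nu\in V$ is approximated by a sum $\sum_iv_ie^{g_i}$ with relative error at most $\varepsilon$ in $L^q(\Omega;V)$. The $v_i$ depend linearly on $P$.*

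*Proof.* By dominated convergence, $t^{-|\nu|}\prod_j(e^{tX_j}-1)^{\nu_j}\to X^\nu$ in $L^q(\Omega)$ as $t\to0$. The left side is a linear combination of the functions $e^{t\mu\cdot X}$ with $\mu\in\Lambda$. Select among the monomials a basis of their span, and make this replacement in the expansion of $P$. The coefficients in this finite basis are bounded by a constant times $\|P\|_{L^q(\Omega;V)}$, so one small $t$ serves for all $P$. ∎

## 3 Low rank approximation of $u$

We use the same letters for real function spaces and their complexifications. Let $\mathcal A$ be the class of $V$-valued maps $F$ that are holomorphic near the strip

$$\{\beta+i\beta':\ \beta,\beta'\in L^\infty(D;\mathbb R),\ \|\beta'\|_\infty\le1\}$$

and satisfy $\|F(\beta+i\beta')\|_V\le e^{\|\beta\|_\infty}$ on it.

The solution of (1) is a holomorphic function of the log-conductivity near this strip. Since $\cos1>1/2$, the Lax–Milgram lemma gives

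$$u=2e^{\|m_\gamma\|_\infty}\|f\|_{V'}\,F(b)\quad\text{for some }F\in\mathcal A. \tag{4}$$

For $F\in\mathcal A$ and real $\beta,h$, Cauchy's estimate yields

$$\|DF(\beta)h\|_V\le e^{1+\|\beta\|_\infty}\|h\|_\infty. \tag{5}$$

### 3.1 Choice of the frequencies

In this subsection $Y$ is a standard Gaussian vector in $\mathbb R^K$. We need Talagrand's convex hull theorem [19, Theorem 2.1.8]. It provides a universal constant $C_0\ge1$ with the following property. For every bounded countable set $U\subset\mathbb R^K$ containing $0$, there are vectors $a_1,a_2,\dots$ such that

$$U\subset\operatorname{conv}\{0,a_1,a_2,\dots\},\qquad |a_k|\sqrt{\log(k+1)}\le C_0\,\mathbb E\sup_{a\in U}a\cdot Y. \tag{6}$$

Put $c_0=1/(12C_0)$, and let $\mathcal N$ be the set of finitely supported integer sequences.

**Lemma 3.1.** *Let $0<\delta\le1$, and let $[\,\cdot\,]$ be a seminorm on $\mathbb R^K$ whose expected value at $Y$ is at most $c_0\sqrt\delta$. For $n\in\mathcal N$ put $w_n=\prod_k(k+1)^{2|n_k|/\delta}$. Then*

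$$\sum_nw_n^{-\delta}\le4,\qquad w_0=1,\qquad w_n\ge4^{1/\delta}\quad(n\ne0). \tag{7}$$

*There are points $\zeta_n\in\mathbb R^K$ with $|\zeta_n|\le2\log w_n$ such that for every $v\in\mathbb R^K$ some $n$ satisfies*

$$\mathbb E\big(e^{v\cdot Y}\mathbf 1_{[Y]\le1}\big)\ge\tfrac12\,w_n^2\,e^{|v-\zeta_n|^2/2}. \tag{8}$$

*Proof.* The sum in (7) equals $\prod_{k\ge2}(1+k^{-2})/(1-k^{-2})=\sinh(\pi)/\pi<4$. The other two claims in (7) are immediate.

Apply (6) to a countable dense subset, containing $0$, of $\{a:a\cdot y\le[y]\text{ for all }y\}$. With $m_k=32\delta^{-1}\log(k+1)$ we obtain

$$[y]\le\sup_k|a_k\cdot y|,\qquad m_k|a_k|^2\le\tfrac14,\qquad |a_k|\le\tfrac18.$$

Define

$$\zeta_n=\sum_kn_km_ka_k,\qquad M(n)=\sum_k|n_k|m_k=16\log w_n.$$

Then $|\zeta_n|\le M(n)/8=2\log w_n$.

Given $v$, choose $n$ to minimise $\frac12|v-\zeta_n|^2+\frac14M(n)$. A minimiser exists because the sublevel sets of $M$ are finite. Put $z=v-\zeta_n$. Changing $n_k$ by $\pm1$ cannot decrease the functional, so

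$$|a_k\cdot z|\le\tfrac14+\tfrac12m_k|a_k|^2\le\tfrac38.$$

If $n_k\neq0$, moving it one step towards zero gives

$$\operatorname{sign}(n_k)\,a_k\cdot z\ge\tfrac14-\tfrac12m_k|a_k|^2\ge\tfrac18.$$

Hence $[z]\le1/2$ and $\zeta_n\cdot z\ge M(n)/8=2\log w_n$.

Shifting the variable of integration by $z$ yields

$$\mathbb E\big(e^{v\cdot Y}\mathbf 1_{[Y]\le1}\big)\ge e^{v\cdot z-|z|^2/2}\,\mathbb E\big(e^{(v-z)\cdot Y}\mathbf 1_{[Y]\le1/2}\big).$$

By symmetry, the last expectation is at least $\mathbb P([Y]\le1/2)$. This is at least $1/2$ by Markov's inequality. Since $v\cdot z-|z|^2/2=\zeta_n\cdot z+|z|^2/2$, we arrive at (8). ∎

### 3.2 A modulated Hermite expansion

Let $Y_1,\dots,Y_K\in\mathcal H$ be orthonormal. They need not be the variables $\theta_k$ of the discretisation. Put

$$\psi_j=\mathbb E[Y_jb],\qquad b_K=\sum_{j\le K}Y_j\psi_j=\mathbb E[b\mid Y_1,\dots,Y_K].$$

**Theorem 3.2.** *Let $0<\delta\le1$ and $\sigma_1,\dots,\sigma_K>0$ satisfy*

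$$\mathbb E\Big\|\sum_{j\le K}\sigma_jY_j\psi_j\Big\|_\infty\le c_0\sqrt\delta. \tag{9}$$

*Let $w_n$ be as in Lemma 3.1. There are frequencies $\xi_n\in\mathbb R^K$ with $|\xi_n|\le2\log w_n/\min_j\sigma_j$ such that every $F\in\mathcal A$ has an expansion*

$$F(b_K)=\sum_{n\in\mathcal N}e^{i\xi_n\cdot Y}\sum_{\nu\in\mathbb N_0^K}u_{n\nu}H_\nu(Y) \tag{10}$$

*in $L^2(\Omega;V)$. The coefficients depend linearly on $F$ and satisfy*

$$\sum_nw_n^2A_n^2\le C,\qquad\text{where}\quad A_n^2=\sum_\nu\|u_{n\nu}\|_V^2\prod_j(1+2\sigma_j^2)^{\nu_j}. \tag{11}$$

*The constant $C$ depends only on $\mathbb E\|b\|_\infty$.*

Multiplication by a Gaussian is the classical way to treat Hermite series of functions holomorphic in a strip, see [18] and the work of Hille cited there. We follow it by a partition of frequency space into the cells given by Lemma 3.1.

*Proof.* For $y\in\mathbb C^K$ write $\Psi y=\sum_jy_j\psi_j$, and put

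$$\phi(y)=\prod_j\big(2\pi(1+\sigma_j^2)\big)^{-1/4}\exp\Big(-\frac{y_j^2}{4(1+\sigma_j^2)}\Big),\qquad \frac1{t_j}=\frac1{1+\sigma_j^2}+\frac1{\sigma_j^2}.$$

Let $T=\operatorname{diag}(t_j)$, let $\mu$ be the normal distribution $N(0,T)$, and let $B=\{y\in\mathbb R^K:\|\Psi y\|_\infty\le1\}$. With independent copies $Y',Y''$ of $Y$, set $Z_j=Y_j+\sigma_j(Y_j'+iY_j'')$. Then $\operatorname{Re}Z$ has density $\phi^2$.

Suppose either that $P$ is a polynomial and $E=\mathbb R^K$, or that $P=F\circ\Psi$ and $E=B$. In both cases $P\phi$ has Gaussian decay in the real directions. A shift of the contour shows that, for $y'\in E$, the unitary Fourier transform of $(P\phi)(\cdot+iy')$ is $e^{-\xi\cdot y'}\widehat{P\phi}(\xi)$. Plancherel's theorem gives

$$\begin{aligned}
\int\|\widehat{P\phi}(\xi)\|_V^2\int_Ee^{-2\xi\cdot y'}d\mu(y')\,d\xi
&=\int_E\int\|(P\phi)(y+iy')\|_V^2\,dy\,d\mu(y')\\
&=c_*\,\mathbb E\big[\|P(Z)\|_V^2\mathbf 1_E(\operatorname{Im}Z)\big],
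\end{aligned}\tag{12}$$

where $c_*=\prod_j\sigma_jt_j^{-1/2}$. The second equality follows from the definition of $t_j$ and from

$$|\phi(y+iy')|^2=\phi(y)^2\exp\sum_j\frac{y_j'^2}{2(1+\sigma_j^2)}.$$

*Step 1: an orthogonal basis.* Consider the Hilbert space with norm

$$\|G\|_*^2=\int\|\widehat G(\xi)\|_V^2\,e^{2\xi\cdot T\xi}d\xi.$$

For $E=\mathbb R^K$, the left side of (12) is $\|P\phi\|_*^2$. Since $\mathbb EZ_j^2=1$ and $\mathbb E|Z_j|^2=1+2\sigma_j^2$,

$$\mathbb E\big[e^{aZ_j-a^2/2}\,e^{a'\overline{Z_j}-a'^2/2}\big]=e^{aa'(1+2\sigma_j^2)}.$$

Comparing coefficients, we see that the functions $H_\nu\phi$ are orthogonal, with

$$\|H_\nu\phi\|_*^2=c_*\prod_j(1+2\sigma_j^2)^{\nu_j}. \tag{13}$$

This is the orthogonality relation of van Eijndhoven and Meyers [9]. The Fourier transforms of these functions span all polynomial multiples of $\exp(-\sum_j(1+\sigma_j^2)\xi_j^2)$. Since $t_j<1+\sigma_j^2$, the system is complete.

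*Step 2: splitting the spectrum.* Apply Lemma 3.1 to $[y]=\|\Psi T^{1/2}y\|_\infty$. Its hypothesis follows from (9), $t_j\le\sigma_j^2$ and the contraction principle. Put $\xi_n=\frac12T^{-1/2}\zeta_n$. The bound on $|\xi_n|$ holds because $t_j\ge\sigma_j^2/2$.

By (8) with $v=2T^{1/2}\xi$ and the symmetry of $B$, there is a measurable partition of $\mathbb R^K$ into sets $U_n$ such that

$$\int_Be^{-2\xi\cdot y'}d\mu(y')\ge\tfrac12w_n^2\,e^{2(\xi-\xi_n)\cdot T(\xi-\xi_n)}\qquad(\xi\in U_n).$$

Let $G=(F\circ\Psi)\phi$, and define $G_n$ by $\widehat{G_n}(\xi-\xi_n)=\mathbf 1_{U_n}(\xi)\widehat G(\xi)$. Then $G=\sum_ne^{i\xi_n\cdot y}G_n$ in $L^2(\mathbb R^K;V)$. From (12) with $E=B$ we get

$$\sum_nw_n^2\|G_n\|_*^2\le2c_*\,\mathbb E\exp\big(2\|\Psi\operatorname{Re}Z\|_\infty\big)\le Cc_*, \tag{14}$$

since $\mathbb E\|\Psi\operatorname{Re}Z\|_\infty\le\mathbb E\|b\|_\infty+1$.

*Step 3: conclusion.* Expand $G_n=\sum_\nu u_{n\nu}H_\nu\phi$. By (13), $\|G_n\|_*^2=c_*A_n^2$. The dimension-dependent factor $c_*$ therefore cancels in (14), which proves (11).

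All series converge in $L^2(\mathbb R^K;V)$. After division by $\phi$ they converge in $L^2(\phi^2dy;V)$. The standard normal density is bounded by a multiple of $\phi^2$, so (10) follows. ∎

### 3.3 Error estimation

**Theorem 3.3.** *Let Assumption 2 hold and let $0<r'<r$. There are $q>2$ and $C<\infty$ with the following property. For every $R\ge1$ there are $g_1,\dots,g_R\in\mathcal H$ such that, for every $f\in V'$, the solution of (1) satisfies*

$$\Big\|u-\sum_{i=1}^Rv_ie^{g_i}\Big\|_{L^q(\Omega;V)}\le Ce^{\|m_\gamma\|_\infty}\|f\|_{V'}\,R^{-r'} \tag{15}$$

*with real functions $v_i\in V$ that depend linearly on $f$. The numbers $q,C$ and the variables $g_i$ do not depend on $f$ or $m_\gamma$.*

*Proof.* By (4) it suffices to approximate $F(b)$ linearly and uniformly for $F\in\mathcal A$, and to take real parts at the end. Fix $r'<r_1<r_2<r$ and $0<\varepsilon<1/2$.

*Step 1: adapted variables.* For $l=0,1,\dots$ choose $2^l$ variables that approximate $b$ with expected error at most $C2^{-lr}$. List them in order of $l$ and orthonormalise the list to obtain $Y_1,Y_2,\dots$. Conditional expectation is a contraction, so

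$$\mathbb E\|b-b_K\|_\infty\le CK^{-r}. \tag{16}$$

If the orthonormal list is finite, $b$ equals its last partial sum. By (5), (16) and the Gaussian moment bounds, we can fix $K$ such that $\|F(b)-F(b_K)\|_{L^3(\Omega;V)}\le\varepsilon$ for all $F\in\mathcal A$.

The contraction principle on dyadic blocks and (16) give, uniformly in $K$,

$$\mathbb E\Big\|\sum_{j\le K}j^{r_2}Y_j\psi_j\Big\|_\infty\le C\sum_{l\ge0}2^{l(r_2-r)}<\infty.$$

Thus (9) holds with $\delta=\min\{1,1/(2r_1)\}$ and $\sigma_j=\eta j^{r_2}$, for some $\eta\in(0,1]$ independent of $K$ and $\varepsilon$. We use the resulting expansion (10).

*Step 2: truncation.* Put $q_1=2+\eta^2$ and $\tau_j^2=(1+2\sigma_j^2)/(q_1-1)>1$. Define

$$\Lambda=\{(n,\nu):\ w_n^{1/2}\tau^\nu\le1/\varepsilon\}.$$

We have $\tau_j\ge\max\{\tau_1,cj^{r_2}\}$. Hence, by (7),

$$\#\Lambda\le\varepsilon^{-1/r_1}\sum_nw_n^{-1/(2r_1)}\prod_j\big(1-\tau_j^{-1/r_1}\big)^{-1}\le C\varepsilon^{-1/r_1}. \tag{17}$$

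Nelson's hypercontractive inequality [12, Chapter 5] states that

$$\Big\|\sum_\nu u_\nu H_\nu(Y)\Big\|_{L^{q_1}(\Omega;V)}^2\le\sum_\nu(q_1-1)^{|\nu|}\|u_\nu\|_V^2.$$

It holds for $V$-valued coefficients because the Mehler kernel is positive. For $(n,\nu)\notin\Lambda$ we have $(q_1-1)^{|\nu|}\le\varepsilon^2w_n\prod_j(1+2\sigma_j^2)^{\nu_j}$. By (7) and (11), the sum of the terms of (10) outside $\Lambda$ therefore has $L^{q_1}$ norm at most

$$\varepsilon\sum_nw_n^{1/2}A_n\le\varepsilon\Big(\sum_nw_n^{-1}\Big)^{1/2}\Big(\sum_nw_n^2A_n^2\Big)^{1/2}\le C\varepsilon.$$

What remains is a finite sum $\sum_ne^{i\xi_n\cdot Y}P_n(Y)$. Its polynomials satisfy $\sum_n\|P_n(Y)\|_{L^{q_1}}\le\sum_nA_n\le C$, and its frequencies satisfy $|\xi_n|\le C\log(1/\varepsilon)$.

*Step 3: real exponentials.* Fix $2<q<q_1$ and define $q_2$ by $1/q=1/q_1+1/q_2$. Replace $e^{i\xi_n\cdot Y}$ by its Taylor polynomial of degree $m-1$ in $\xi_n\cdot Y$. The error is at most $|\xi_n\cdot Y|^m/m!$ pointwise, so its $L^{q_2}$ norm is at most $(e|\xi_n|\sqrt{q_2/m})^m$. This is below $\varepsilon$ for $m=\lceil C\log^2(1/\varepsilon)\rceil$. By Hölder's inequality the total additional error in $L^q$ is at most $C\varepsilon$.

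The result is a combination of the monomials $(\xi_n\cdot Y)^lY^\nu$ with $l<m$ and $(n,\nu)\in\Lambda$. Regarded as monomials in the variables $Y_j$ and $\xi_n\cdot Y$, they have a downward closed index set. Lemma 2.3 replaces them by at most

$$m\,\#\Lambda\le C\varepsilon^{-1/r_1}\log^2(1/\varepsilon)\le C\varepsilon^{-1/r'}$$

real exponentials, with a further error $C\varepsilon$. Solving for $\varepsilon$ proves (15) for large $R$. Enlarging $C$ covers the remaining $R$. ∎

**Corollary 3.4.** *Let Assumption 2 hold and let $0<r'<r$. Then $e_R(u)\le CR^{-r'}$. Every $\widehat u\in S_{\boldsymbol p}\otimes V_N$, in particular the stochastic Galerkin solution, has distance at most*

$$\|u-\widehat u\|_{L^2(\Omega;V)}+CR^{-r'}$$

*from an element of the same space with canonical rank at most $R$. The constant is independent of the basis $\theta$ and of $K$, $\boldsymbol p$ and $V_N$.*

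*Proof.* Project the sum in (15) onto $S_{\boldsymbol p}\otimes V_N$ and use Lemma 2.2. ∎

The exponentials can also serve as trial functions. Write $\mathsf a(v,w)=\mathbb E\int_D\kappa\nabla v\cdot\nabla w\,dx$ and $m_\kappa=\mathbb E\kappa$. Let $P_N$ be the orthogonal projection of $V$ onto $V_N$.

**Corollary 3.5.** *In the setting of Theorem 3.3, the Galerkin solution $\widehat u$ in $\operatorname{span}\{e^{g_1},\dots,e^{g_R}\}\otimes V_N$ satisfies*

$$\mathsf a(u-\widehat u,u-\widehat u)^{1/2}\le C\big(R^{-r'}+\|u-P_Nu\|_{L^q(\Omega;V)}\big).$$

*With $h_i=\mathbb E[g_ib]$, the entries of the Galerkin matrix are*

$$\mathsf a(e^{g_i}\varphi,e^{g_j}\varphi')=e^{\mathbb E(g_i+g_j)^2/2}\int_Dm_\kappa\,e^{h_i+h_j}\,\nabla\varphi\cdot\nabla\varphi'\,dx.$$

*Proof.* Both $u$ and the trial functions have finite energy. Testing (1) pathwise and taking expectations gives Galerkin orthogonality, so $\widehat u$ minimises the energy error. Since $q>2$, Hölder's inequality gives $\mathsf a(v,v)^{1/2}\le C\|v\|_{L^q(\Omega;V)}$. Now compare with $\sum_i(P_Nv_i)e^{g_i}$. The matrix formula follows from $\mathbb Ee^X=e^{\mathbb EX^2/2}$ for centred Gaussian $X$. ∎

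**Remark 3.6.**

1. The equation enters Theorem 3.3 only through (4). The same $g_i$ serve for every Hilbert space valued map with the holomorphy and growth required in $\mathcal A$.
2. The matrix in Corollary 3.5 needs no Karhunen–Loève or Hermite truncation of $\kappa$.
3. The terms of (10) are complex elementary tensors in the variables $Y$, and their norms are square summable. The passage to real exponentials uses difference quotients. We make no claim about the size of the individual $v_i$, the conditioning of the matrix, or the cost of finding the $g_i$.

## 4 Sharpness of the ranks

### 4.1 Finite smoothness and comparison with other tensor formats

**Theorem 4.1.** *Let $f\ne0$ and $s>0$. Suppose that for every $h\in C_c^\infty(D)$ there is $g\in\mathcal H$ with*

$$\mathbb E[gb]=h,\qquad \|g\|_{L^2(\Omega)}\le C\|h\|_{H^{s+d/2}(\mathbb R^d)}. \tag{18}$$

*Then there is $c>0$ such that every orthogonal projection $P$ in $V$ of rank at most $R$, $R\ge1$, satisfies*

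$$\|u-Pu\|_{L^2(\Omega;V)}\ge cR^{-s/d}.$$

Condition (18) bounds the Cameron–Martin norm of $h$. It holds for the restriction of any stationary field whose spectral density is at least $c(1+|\xi|)^{-2s-d}$.

*Proof.* Since $\langle f,u\rangle>0$ almost surely, $\mathbb Eu\ne0$. Choose a real $\chi\in C_c^\infty(D)$ with $z=\int_D\chi^2\nabla\mathbb Eu\,dx\neq0$. For $k\in\mathbb Z^d\setminus\{0\}$ put

$$h_k=\chi e^{ik\cdot x},\qquad \varphi_k=\frac{h_k}{i|k|}.$$

Let $u_k$ be the derivative of the solution with respect to $b$ in the direction $h_k$, and let $j_k=\nabla u_k+h_k\nabla u$. Then $\operatorname{div}(\kappa j_k)=0$. By (4) and (5), $\|u_k\|_V+\|j_k\|_{L^2}\le Ce^{\|b\|_\infty}$.

Fix $\omega$ and a smooth real function $\alpha$, and test $\operatorname{div}(\kappa j_k)=0$ with $\alpha\overline{\varphi_k}$. Since $\|\varphi_k\|_\infty\to0$ and $\|\nabla\varphi_k\|_\infty\le C$, we obtain

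$$\limsup_{|k|\to\infty}\Big|\int_Dj_k\cdot\nabla\overline{\varphi_k}\,dx\Big|\le C(\omega)\|1-\kappa\alpha\|_{L^2(D)}.$$

The right side can be made arbitrarily small. Moreover, $h_k\nabla\overline{\varphi_k}=\chi^2k/|k|+O(1/|k|)$ uniformly on $D$. Dominated convergence therefore gives

$$\langle\mathbb Eu_k,\varphi_k\rangle_V+z\cdot k/|k|\to0\qquad(|k|\to\infty). \tag{19}$$

Let $I_n$ be the set of $k$ with $n\le|k|\le2n$ and $|z\cdot k|\ge|z||k|/2$. For large $n$ it has at least $cn^d$ elements. Parseval's identity gives $\sum_k|\langle v,\varphi_k\rangle_V|^2\le C\|v\|_V^2$, and hence $\sum_k\|P\varphi_k\|_V^2\le CR$. By (19),

$$cn^d\le\sum_{k\in I_n}|\langle\mathbb Eu_k,\varphi_k\rangle_V|^2\le C\sum_{k\in I_n}\|(I-P)\mathbb Eu_k\|_V^2+CR. \tag{20}$$

The variable $g$ in (18) is unique, so it depends linearly on $h$. Let $g_k$ be the complex variable belonging to $h_k$. Gaussian integration by parts gives $\mathbb Eu_k=\mathbb E[g_ku]$. By (18),

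$$\Big\|\sum_{k\in I_n}c_kg_k\Big\|_{L^2(\Omega)}^2\le Cn^{2s+d}\sum_k|c_k|^2.$$

By duality, the last sum in (20) is at most $Cn^{2s+d}\|u-Pu\|_{L^2(\Omega;V)}^2$. Choosing $n=\lceil C'R^{1/d}\rceil$ with $C'$ large finishes the proof. ∎

Remark 1.1, Corollary 3.4 and Theorem 4.1 together give the following.

**Corollary 4.2.** *Let $b$ be a Matérn field of any smoothness $s>0$, and let $f\ne0$. In every orthonormal basis of $\mathcal H$,*

$$R(\varepsilon)=\varepsilon^{-d/s+o(1)}\qquad(\varepsilon\to0).$$

*The same holds for the largest rank needed in the tensor train and hierarchical formats of Subsection 2.1, for every ordering of the stochastic variables and every dimension tree.*

For the exponential covariance, $s=1/2$, the rank is thus $\varepsilon^{-2d+o(1)}$ in all three formats.

### 4.2 Gaussian covariance on an interval

Let $D=(-1,1)$, $f=1$, $m_\gamma=0$ and $\mathbb E[b(x)b(y)]=\exp(-a^2(x-y)^2)$ with $a>0$. By symmetry, we can and do choose each Karhunen–Loève eigenfunction to be even or odd.

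The map $x\mapsto\kappa(\cdot,x)\in L^2(\Omega)$ is entire. Chebyshev interpolation in $x$ therefore approximates $\kappa$ in $L^2(\Omega\times D)$ to accuracy $\varepsilon$ with canonical rank $O(\log(1/\varepsilon))$. The solution needs more terms than any power of $\log(1/\varepsilon)$.

**Theorem 4.3.** *In this setting, the canonical rank of $u$ in the Karhunen–Loève variables satisfies*

$$c\sqrt{\frac L{\log L}}\le\log R(e^{-L})\le C\sqrt{\frac L{\log L}}$$

*for all large $L$, with constants depending only on $a$.*

Both bounds use the representation

$$b=\sum_{j\ge0}Y_j\psi_j,\qquad \psi_j(x)=\frac{(2a^2)^{j/2}}{\sqrt{j!}}\,x^je^{-a^2x^2}. \tag{21}$$

Here the orthonormal variables $Y_j\in\mathcal H$ are the rescaled Taylor coefficients of $e^{a^2x^2}b(x)$ at $0$.

*Proof of the upper bound.* Truncate (21) so that the solution changes by at most $2^{-L}$ in $L^2(\Omega;V)$. Since $\sum_j(j!)^{1/4}\|\psi_j\|_\infty<\infty$, Theorem 3.2 applies with $\delta=1/L$ and $\sigma_j=c(j!)^{1/4}L^{-1/2}$.

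By (7) and (11), the terms with $n\ne0$ contribute at most $C(\sum_{n\ne0}w_n^{-2})^{1/2}\le C2^{-L}$. For $n=0$ we have $\xi_0=0$, and we keep the downward closed set

$$\Lambda=\Big\{\nu:\ \sum_j\nu_j\log(1+2\sigma_j^2)\le2L\Big\}.$$

This causes a further error of at most $Ce^{-L}$. With $t=(L\log L)^{-1/2}$,

$$\log\#\Lambda\le2tL+\sum_j-\log\big(1-(1+2\sigma_j^2)^{-t}\big).$$

Each summand with $j\le L^{1/4}$ is $O(\log L)$. For larger $j$ we have $\log(1+2\sigma_j^2)\ge cj\log L$. Since $\sum_{j\ge1}-\log(1-e^{-jx})\le\pi^2/(6x)$, these summands add up to at most $C/(t\log L)$. Thus $\log\#\Lambda\le C\sqrt{L/\log L}$.

Lemmas 2.3 and 2.2 give $e_{\#\Lambda}(u)\le C2^{-L}$. Replacing $L$ by $2L$ proves the bound. ∎

*Proof of the lower bound.* Put $I_l(b)=\int_Dx^le^{-b}dx$. Then $u'=(I_1/I_0-x)e^{-b}$, so

$$Q(b):=\int_Dxu'\,dx=\frac{I_1^2}{I_0}-I_2.$$

This functional is holomorphic and bounded on the complex unit ball of $L^\infty(D)$.

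Let $m$ be large and $n=18m^2$. Define a matrix by

$$M_{\mu\nu}=D^{k+l}Q(0)[x^{\mu_1},\dots,x^{\mu_k},x^{\nu_1},\dots,x^{\nu_l}].$$

The rows are indexed by tuples $\mu$ of even nonnegative integers, and the columns by tuples $\nu$ of odd positive integers. Each tuple has length at most $4m$ and sum at most $n$.

*Step 1: $M$ has rank at least $2^m$.* For $2\le j\le m+2$ choose an even polynomial $p_j$ of degree at most $4m+2$ with $\int_Dp_jx^{2l}dx=\delta_{jl}$ for $0\le l\le2m+1$. Evaluate $Q$ at

$$-\log\Big(1+\sum_jz_jp_j\Big)+\beta_w,\qquad \beta_w=\sum_{l=1}^mw_lx^{2l+1}.$$

All three integrals $I_l$ are then affine in $z$. Let $c_j(w)$ be half the coefficient of $x^{2j}$ in $\beta_w^2$, and put $w_{m+1}=0$. By parity,

$$\begin{aligned}
I_0&=2+O(|w|^2)+\sum_jz_j\big(c_j(w)+O(|w|^4)\big),\\
-I_1&=O(|w|)+\sum_jz_j\big(w_{j-1}+O(|w|^3)\big).
\end{aligned}$$

Note that $c_2=0$. For $S\subset\{3,\dots,m+2\}$, let $q_S(w)$ be the coefficient of $z_2^2\prod_{j\in S}z_j$ in $Q$. Its lowest order term in $w$ arises when both factors $z_2$ are taken from the numerator $I_1^2$. Hence

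$$q_S(w)=\frac{(-1)^{|S|}|S|!}{2^{|S|+1}}\,w_1^2\prod_{j\in S}c_j(w)+O(|w|^{2|S|+4}).$$

The Jacobian matrix of $(c_3,\dots,c_{m+2})$ is triangular with determinant $w_1^m$. So these polynomials are algebraically independent, and the $2^m$ leading terms are linearly independent. The same then holds for the Taylor polynomials of degree $2m+2$ of the $q_S$.

By the chain rule, the coefficient matrix of these Taylor polynomials has the form $UMW$ for some matrices $U,W$. Indeed, the even tuples that occur have length at most $m+2$ and sum at most $(m+2)(4m+2)\le n$. The odd tuples have length at most $2m+2$ and sum at most $(2m+2)(2m+1)\le n$. Hence $\operatorname{rank}M\ge2^m$.

*Step 2: the rank is stable.* By the product and chain rules, $M_{\mu\nu}$ is an integer combination of products $\prod_i(N_i+1)^{-1}$, which come from the moments $\frac12\int_Dx^{N_i}dx$. In each product $\sum_i(N_i+1)\le2n+8m+4\le3n$. So $(3n)!\,M$ is an integer matrix. Cauchy's estimate bounds the entries of $M$ by $H=C(8m)^{8m}$.

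Suppose that $\widetilde M$ has rank at most $2^{m-1}$ and differs from $M$ by at most $\Delta$ in each entry. Take a nonsingular submatrix of $M$ of order $J=2^m$. Its determinant has modulus at least $((3n)!)^{-J}$. All its singular values are at most $JH$, and half of them are at most $J\Delta$. For large $m$ it follows that

$$\Delta\ge\big(((3n)!)^2J^2H\big)^{-1}\ge n^{-7n}. \tag{22}$$

*Step 3: passage to the Karhunen–Loève variables.* Put $K=54n$, and let $\widetilde b$ be the tail of the Karhunen–Loève series after $K$ terms. Mean square optimality of this series and (21) give

$$\mathbb E\|\widetilde b\|_{L^2}^2\le2\sum_{j\ge K}\frac{(2a^2)^j}{j!}.$$

Also $\mathbb E\|\widetilde b\|_{H^1}^2\le\mathbb E\|b\|_{H^1}^2<\infty$. From $\|v\|_\infty^2\le C\|v\|_{L^2}\|v\|_{H^1}$ we obtain

$$(\mathbb E\|\widetilde b\|_\infty^2)^{1/2}\le K^{-K/6}\le(54n)^{-9n}. \tag{23}$$

For $j\le n$, the function $h_j=x^je^{-a^2x^2}\sum_{l<9n}(ax)^{2l}/l!$ is uniformly within $n^{-8n}$ of $x^j$. Its coefficient with respect to $\psi_{j+2l}$ is

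$$(2a^2)^{-j/2}\frac{\sqrt{(j+2l)!}}{2^l\,l!}\le\Big(\frac{19n}{2a^2}\Big)^{j/2}.$$

Hence $h_j=\mathbb E[g_jb]$ for some $g_j\in\mathcal H$ of norm at most $n^{j+1}$. Let $d_j=(\mathbb E[g_j\theta_k])_{k\le K}$. By (23),

$$|d_j|\le n^{j+1},\qquad \Big\|x^j-\sum_{k\le K}d_{jk}\sqrt{\lambda_k}\,\gamma_k\Big\|_\infty\le2n^{-8n}. \tag{24}$$

Moreover, $d_{jk}=0$ unless $\gamma_k$ has the parity of $j$.

*Step 4: a small error produces a matrix of small rank.* Suppose that $u$ is within $\varepsilon$ of a function of canonical rank $R\le2^{m-1}$. By Markov's inequality and (23), we can fix the variables $\theta_k$, $k>K$, so that $\|\widetilde b\|_\infty\le2n^{-9n}$ and the conditional error is at most $2\varepsilon$. Then

$$G(y)=Q\Big(\widetilde b+\sum_{k\le K}y_k\sqrt{\lambda_k}\,\gamma_k\Big)$$

is within $C\varepsilon$, in the Gaussian $L^2$ norm, of a function $G_R(y)=\sum_{i\le R}A_i(y^{\rm e})B_i(y^{\rm o})$. Here $y^{\rm e}$ and $y^{\rm o}$ collect the variables of the even and the odd eigenfunctions.

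Since $\|\sqrt{\lambda_k}\gamma_k\|_\infty\le1$, the function $G$ is holomorphic and bounded for $|y_k|\le1/(2K)$. Let $h=1/(2Kn)$ and $P=70n$. On the cube $[-h,h]^K$, the Taylor polynomial $T$ of $G$ of total degree $P-1$ has error at most $Cn^{-P}$.

Let $\Pi$ be the orthogonal projection, for the uniform distribution on this cube, onto the polynomials of degree less than $P$ in each variable. It fixes $T$ and preserves the separated form of $G_R$. The uniform density is at most $(3Kn)^K\le n^{110n}$ times the Gaussian density. On the range of $\Pi$, the Legendre expansion bounds the maximum norm by $P^K\le n^{55n}$ times the $L^2$ norm. Therefore

$$\max_{[-h,h]^K}|\Pi G_R-T|\le Cn^{55n}\big(\varepsilon n^{55n}+n^{-70n}\big).$$

Define $\widetilde M_{\mu\nu}$ as the derivative of $\Pi G_R$ at $0$ in the directions $d_{\mu_1},\dots,d_{\mu_k},d_{\nu_1},\dots,d_{\nu_l}$. By parity, $\widetilde M$ has rank at most $R$.

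By the Markov inequality for polynomials and (24), this derivative has norm at most $n^{2n}(P^2n\sqrt K/h)^{8m}\le n^{3n}$ as a functional on the range of $\Pi$ with the maximum norm. The corresponding derivatives of $T$ and $G$ at $0$ coincide. By (24), the bound on $\widetilde b$ and Cauchy's estimate, they differ from $M_{\mu\nu}$ by at most $e^{Cm\log m}n^{-8n}$. So (22) gives

$$n^{-7n}\le C\varepsilon n^{113n}+Cn^{-12n}+e^{Cm\log m}n^{-8n}.$$

For large $m$ this forces $\varepsilon\ge n^{-121n}$. Thus $e_{2^{m-1}}(u)\ge\exp(-Cm^2\log m)$. Choosing $m=\lfloor c\sqrt{L/\log L}\rfloor$ with $c$ small proves the lower bound. ∎

**Remark 4.4.** The lower bound uses the explicit solution on an interval and the separation of even from odd variables. It does not cover higher spatial dimensions, or tensor trains ordered by decreasing eigenvalues.
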